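# SHARP BOUNDS ON THE NUMBER OF COMPLICATING VARIABLES IN GLOBAL OPTIMIZATION WITH SEMIDEFINITE SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

A rational program can be rewritten as a convex program with one separable reverse convex constraint. The variables squared in that constraint are the complicating variables of Benders decomposition. We ask how many are needed when the convex part may be a semidefinite program of any size, and the objective enters only through a linear cost, so that one system of constraints serves a family of objectives.

Let the feasible set be compact, semialgebraic and of dimension $d\ge1$. We prove that $d-1$ complicating variables suffice for any finite-dimensional family of rational objectives without poles on the set. For the polynomials of degree at most $m$, with $m\ge6$, exactly $d-1$ are needed. For quadratic objectives over any polytope of dimension $d\ge3$, the number is exactly $d-3$. The lower bounds allow arbitrary semialgebraic dependence on the complicating variables. With fewer variables, reformulations of bounded size have an error bounded away from zero. No size bound is claimed for the constructions.

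KEYWORDS Global optimization; Decomposition; Reverse convex; Semidefinite representation.

## I. INTRODUCTION

Process design models often contain many variables and few degrees of freedom. Deterministic global methods divide the variables into two groups. One group is searched, and the other is left to a convex solver. Since the cost of the search typically grows exponentially with the size of the first group, one wants that group to be as small as possible.

Manousiouthakis and Sourlas (1992) showed that the nonconvexity of a rational program can be collected in one separable reverse convex quadratic constraint. This brings the problem into the form studied by Tuy (1987). They used the variables of that constraint as the complicating variables in the Generalized Benders Decomposition of Geoffrion (1972). Their construction lifts monomials, so the number of complicating variables grows with the degree. Hansen and Jaumard (1992) minimized this number within a class of bilinear reformulations of quadratic programs. The reduced space methods of Epperly and Pistikopoulos (1997) and Mitsos *et al.* (2009) pursue the same goal in branch and bound. These works treat particular constructions. They do not say what can be achieved when every reformulation is allowed.

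Much is known about the extreme case in which there is no complicating variable and the convex problem is a semidefinite program (SDP). Such a reformulation exists for compact sets of dimension one (Scheiderer, 2018a). It also exists for quadratic objectives over polytopes of dimension at most three (Anstreicher and Burer, 2010). Helton and Nie (2009) conjectured that every convex semialgebraic set is a projection of the feasible set of an SDP. Scheiderer (2018b) disproved this, in particular for sextic objectives in two variables. Bodirsky *et al.* (2022) proved the corresponding negative result for copositive matrices of order five, and Nishijima (2026) extended it to symmetric cones of rank at least five.

These results leave open whether a few nonconvex variables repair the failure. One such variable already makes quadratic programming NP-hard (Pardalos and Vavasis, 1991). It also provides infinitely many convex pieces, which may degenerate as the variable approaches a limit. In contrast, each stage of a disjunctive hierarchy such as that of Ahmadi *et al.* (2026) has finitely many pieces.

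In this paper the least number of complicating variables is determined in two main cases.

| Feasible set, of dimension $d$ | Objectives | Least number |
|---|---|---|
| any compact semialgebraic set, $d\ge1$ | all polynomials of degree at most $m$, where $m\ge6$ | $d-1$ |
| any polytope, $d\ge3$ | all quadratics | $d-3$ |

Each value holds for every set in its class. Both are attained by an SDP with one separable reverse convex constraint. Thus, however large the SDP, it removes exactly one dimension from the search in the first case and exactly three in the second.

Throughout, the constraints of a reformulation are required to be independent of the objective. Some such requirement is necessary, since a single instance is trivially equivalent to a problem whose only feasible point is its solution. Reformulations through the Kuhn–Tucker conditions place the objective in the constraints and are not covered.

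The upper bound $d-1$ rests on a version of Scheiderer's curve theorem that is uniform over a suitable family of arcs. The lower bounds use the sum of squares and rescaling arguments of Scheiderer (2018b); see also Fawzi (2021). They also use Hahn series and the Horn form, as in Bodirsky *et al.* (2022). The new step is to count orders of magnitude: $k$ parameters can account for only $k$ independent orders, and the remaining ones act as symmetries of a single subproblem.

## II. PROBLEM FORMULATIONS AND THEIR EQUIVALENCE

Let $S\subset\mathbb R^n$ be a nonempty compact semialgebraic set of dimension $d$. Let $v=(v_1,\dots,v_N)$ be a vector of rational functions whose denominators do not vanish on $S$. The problems to be solved, one for each $c\in\mathbb R^N$, are

$$\min_{x\in S}\ c^Tv(x).\tag{P1}$$

We write $v^{(m)}$ for the vector of all monomials of degrees $1,\dots,m$.

The most general decomposition that we consider is

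$$\inf_{y\in Y}\ \inf_{u\in K_y}\ c^Tu,\qquad K_y=\{u:\ A(y;u,w)\succeq0\ \text{ for some }w\}.\tag{P2}$$

Here $Y$ is a semialgebraic set, and $A$ is a symmetric matrix that is affine in $(u,w)$. Its coefficients are semialgebraic functions of $y$, not necessarily continuous. The *number of complicating variables* is $\dim Y$, so variables with finitely many values are free of charge.

The reverse convex form with $k$ complicating variables is

$$\inf\ c^Tu\quad\text{subject to}\quad A(u,w,y,\tau)\succeq0,\qquad \tau-\sum_{i=1}^ky_i^2\le0,\tag{P3}$$

where $A$ is affine in all its arguments. Convex quadratic constraints are linear matrix inequalities. Hence (P3) includes the canonical form of Manousiouthakis and Sourlas (1992), once the objective has been lifted to a linear one.

The *error* of a reformulation is the supremum, over $\|c\|_1\le1$, of the absolute difference between its value and that of (P1). It is *exact* if the error is zero. In particular, (P2) is exact, and its infimum is attained, whenever

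$$v(S)\subset\bigcup_{y\in Y}K_y\subset\operatorname{conv}v(S).\tag{1}$$

Finally, we call (P2) *polynomial* if $Y=[0,1]^k$ and

$$K_y=\{u:\ (u,w)\in C\ \text{ and }\ L(y)(1,u,w)^T=0\ \text{ for some }w\}.$$

Here $C$ is a nonempty compact set defined by a linear matrix inequality, and $L(y)$ is a matrix of polynomials.

**Theorem 1:**

(a) Every (P3) is a (P2) with $Y=\mathbb R^k$.

(b) Given finitely many polynomial problems (P2) with at most $k$ parameters and sets $K^j_y$, there is one with $k$ parameters and $K_y=\operatorname{conv}\bigcup_jK^j_y$.

(c) Every polynomial (P2) with $k$ parameters can be written as a (P3) with $k$ complicating variables and the same feasible vectors $u$.

*Proof:*

(a) For fixed $y$, the last constraint of (P3) is linear.

(b) Add unused parameters where necessary, and apply the disjunctive construction of Balas (1998):

$$u=\sum_ju_j,\quad \lambda_j\ge0,\quad\sum_j\lambda_j=1,\quad (u_j,w_j)\in\lambda_jC_j,\quad L_j(y)(\lambda_j,u_j,w_j)^T=0 .$$

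Since $C_j$ is compact, the condition $(u_j,w_j)\in\lambda_jC_j$ is the homogenized matrix inequality of $C_j$, also when $\lambda_j=0$.

(c) Impose $0\le y_i\le1$, $y_i^2\le\tau_i$ and $\tau=\sum_i\tau_i$. The reverse convex constraint then gives $\tau_i=y_i^2$ for every $i$. For a variable $a\in[0,1]$, introduce $\pi,\pi'$ with

$$\begin{bmatrix}a&\pi\\ \pi&\pi'\end{bmatrix}\succeq0,\qquad \begin{bmatrix}1-a&y_i-\pi\\ y_i-\pi&\tau_i-\pi'\end{bmatrix}\succeq0.\tag{2}$$

These are products of a cone constraint with linear constraints, as in Sturm and Zhang (2003). The sum of the two matrices annihilates $(-y_i,1)^T$, so each of them does. Therefore $\pi=y_ia$. Conversely, $\pi=y_ia$ and $\pi'=y_i^2a$ satisfy (2).

Since $\pi\in[0,1]$, the construction can be repeated to multiply $a$ by any monomial in $y$. Every coordinate on $C$ is an affine function of a variable in $[0,1]$. Hence the equations $L(y)(1,u,w)^T=0$ become linear. Q.E.D.

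We shall prove the upper bounds for the narrow form (P3) and the lower bounds for the general form (P2).

## III. THE NUMBER OF COMPLICATING VARIABLES

### 1. Sufficiency

**Theorem 2:**

(a) If $d\ge1$, then (P1) has an exact reformulation (P3) with $d-1$ complicating variables.

(b) If $S$ is a polytope and $v=v^{(2)}$, then $\max(d-3,0)$ complicating variables suffice.

In both cases the infimum in (P3) is attained.

Part (a) needs certificates of nonnegativity along a family of arcs. Their degree must not depend on the arc.

**Lemma 1:** Let $P(t,z,p)$ be a polynomial map into $\mathbb R^q$, where $t\in\mathbb R$, $z\in\mathbb R^q$ and $p$ is a parameter vector. Suppose that $P(0)=0$ and $\partial_zP(0)=I$, and let $z=\zeta(t,p)$ be the analytic solution of $P=0$ with $\zeta(0,0)=0$. Suppose that $\zeta_1(t,0),\dots,\zeta_r(t,0)$ are linearly independent.

Then there are $0<\delta\le\rho\le1$ and an integer $D$ such that the following holds whenever $\|p\|_\infty\le\delta$. The arc $\{\zeta(t,p):|t|\le\delta\}$ lies in $[-\rho,\rho]^q$, and every $f=c_0+\sum_{j\le r}c_jz_j$ that is nonnegative on it can be written as

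$$f=\sum_gs_g\,g+\sum_{i=1}^qb_i\,P_i(t,z,p).\tag{3}$$

Here $g$ runs over the products of distinct members of $\{\delta\pm t,\ \rho\pm z_j\}$, including the empty product. The $s_g$ are sums of squares in $\mathbb R[t,z]$, and $s_gg$ and $b_i$ have degree at most $D$.

*Proof:*

Normalize $c=(c_0,\dots,c_r)$ to the unit sphere, and fix a point $c^*$ of the sphere. We find a neighborhood of $(c^*,0)$, a threshold $\rho^*$ and a degree bound with the following property: (3) exists whenever $(c,p)$ lies in the neighborhood, $0<\delta\le\rho\le\rho^*$, and $f$ is nonnegative on the arc. This suffices. Finitely many such neighborhoods cover the sphere, so we take the least threshold for $\rho$ and then take $\delta$ small enough.

Write $a\ge_Tb$ if $a-b$ has a representation (3) of degree bounded independently of $c,p,\delta,\rho$. Polynomials that are $\ge_T0$ can be added and multiplied. Call a polynomial $b(t,z)$ *controlled* if its degree is bounded and its coefficients are continuous functions of $(c,p)$ alone. Let $b^*$ denote its value at $t=0$, $z=0$, $(c,p)=(c^*,0)$. Two facts will be used.

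(i) *If $b$ is controlled and $\eta>0$, then $\eta\pm(b-b^*)\ge_T0$ once the neighborhood and $\rho^*$ are small enough.* Indeed, $\rho\pm\mu\ge_T0$ for every nonconstant monomial $\mu$ of bounded degree. This follows by induction from $\rho\le1$ and

$$2(\rho^2\pm\mu\mu')=(\rho+\mu)(\rho\pm\mu')+(\rho-\mu)(\rho\mp\mu').$$

(ii) *If $\eta\pm b_{ij}\ge_T0$ for all $i,j\le q$, and $e$ is a vector of controlled polynomials, then $q\eta|e|^2\pm\sum b_{ij}e_ie_j\ge_T0$.* To see this, sum the identities

$$\tfrac\eta2(e_i^2+e_j^2)\pm b_{ij}e_ie_j=\tfrac14\big[(\eta\pm b_{ij})(e_i+e_j)^2+(\eta\mp b_{ij})(e_i-e_j)^2\big].$$

Put $F(t;c,p)=c_0+\sum_{j\le r}c_j\zeta_j(t,p)$. By the independence assumption,

$$F(t;c^*,0)=\kappa t^\nu+O(t^{\nu+1})\quad\text{with }\kappa\ne0.$$

If $\nu=0$, nonnegativity on the arc forces $\kappa>0$, and (i) gives $f\ge_T0$. Assume from now on that $\nu\ge1$.

By the Weierstrass preparation theorem, $F$ is a positive analytic function times a controlled polynomial $W(t)$ of degree $\nu$. At $(c^*,0)$ we have $W=\operatorname{sign}(\kappa)t^\nu$. If $F\ge0$ on $[-\delta,\delta]$, then so is $W$. The Markov–Lukács theorem then gives $W\ge_T0$.

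Let $h(t)$ be the remainder of $\zeta(t,p)$ in Weierstrass division by $W$, and put $e=z-h(t)$. Then $h^*=0$. The remainder of $F$ is zero, so

$$f=\sum_{j\le r}c_je_j.$$

By uniqueness of division, a polynomial in $t$ that is divisible by $W$ as an analytic germ is divisible by $W$ as a polynomial. Hence $P(t,h,p)=W\alpha(t)$ with $\alpha$ controlled.

Let $J(t)=\partial_zP(t,h,p)$, so that $J^*=I$. Let $G(t)$ be the remainder of $J^{-1}$ on division by $W$. Then $GJ=I+WG_1$ with $G$ and $G_1$ controlled. Taylor's formula gives

$$P=W\alpha+Je+Q(e)=W\alpha+Be.\tag{4}$$

The components of $Q(e)$ are quadratic forms in $e$ with controlled coefficients. The matrix $B$ is controlled, and $B^*=I$.

Multiply the first expression in (4) by $G$ and solve for $e$. Modulo controlled multiples of the $P_i$, this yields

$$f\equiv Wg_0-Q_0(e),\tag{5}$$

where $g_0$ is controlled and $Q_0$ is a quadratic form with controlled coefficients. Now take $(c,p)=(c^*,0)$ and substitute $z=\zeta(t,0)$. Then $e=O(t^\nu)$, and $2\nu>\nu$. Comparing the coefficients of $t^\nu$ in (5) gives $g_0^*=|\kappa|$.

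The second expression in (4) gives $|Be|^2\equiv W^2|\alpha|^2$. Apply (i) and (ii) to $B^TB-I$, and apply (i) to $|\alpha|^2$. We obtain

$$|e|^2\le_T2|Be|^2\le_TC_1W^2$$

for a constant $C_1$. A further use of (i) and (ii) gives $Q_0(e)\le_TC_2W^2$. Therefore

$$f\ge_TW\,(g_0-C_2W).$$

The second factor is controlled and has starred value $|\kappa|>0$. After one more shrinking it is $\ge_T0$ by (i). Hence $f\ge_T0$. Q.E.D.

*Proof of Theorem 2:*

(a) *Step 1: Reduction to a chart.* The set $Z=v(S)$ is compact and semialgebraic, of dimension at most $d$. It is a finite union of sets $\{g_1\ge0,\dots,g_s\ge0\}$ (Bochnak *et al.*, 1998, Theorem 2.7.2). Each of these is the projection of the compact algebraic set $\{g_i=r_i^2,\ i=1,\dots,s\}$, which has dimension at most $d$.

Resolve the singularities of the irreducible components (Hironaka, 1964), and repeat on their singular loci, which have smaller dimension. This writes $Z$ as a finite union of regular images of compact nonsingular real algebraic sets of dimension at most $d$.

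By compactness and Theorem 1, it is enough to prove a local statement. Let $\varphi$ be a Nash (analytic and semialgebraic) map from a neighborhood of $0\in\mathbb R^{d'}$ into $Z$, where $d'\le d$. We need a polynomial (P2), with at most $d-1$ parameters, whose sets lie in $\operatorname{conv}Z$ and cover the image of some neighborhood of $0$. We may assume that $\varphi$ is not constant near $0$.

*Step 2: Choice of the arcs.* Order the exponents in $\mathbb N^{d'}$ lexicographically, comparing last coordinates first. Choose a basis $\zeta_1,\dots,\zeta_r$ for the span of the components of $\varphi-\varphi(0)$, such that the least exponents in their Taylor series are distinct. Let $b$ be an integer larger than every entry of these exponents.

Make the polynomial change of coordinates

$$s_1=t,\qquad s_i=p_i+t^{\,b^{i-1}}\quad(i=2,\dots,d').$$

At $p=0$, a function with least exponent $\beta$ among those chosen vanishes to order exactly $\sum_i\beta_ib^{i-1}$. Indeed, every lexicographically larger exponent has a larger weight. These orders are distinct, so $\zeta_1(t,0),\dots,\zeta_r(t,0)$ are linearly independent.

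By the Artin–Mazur theorem (Bochnak *et al.*, 1998, Section 8.4), further components can be appended to $\zeta$ so that it solves a square polynomial system with invertible Jacobian in $z$. After a translation and a linear combination of the equations, the hypotheses of Lemma 1 hold.

*Step 3: The subproblem.* We use the moment construction of Lasserre (2001). The unknown is a linear functional $\Lambda$ on the polynomials in $(t,z)$ of degree at most $D+\deg P$. It must satisfy:

- $\Lambda(1)=1$, and $|\Lambda(\mu)|\le1$ for every monomial $\mu$;
- $\Lambda(gs^2)\ge0$ for all $g$ as in (3) and all polynomials $s$ with $\deg(gs^2)\le D$;
- $\Lambda(\mu P_i(\cdot,\cdot,p))=0$ for all $i$ and all monomials $\mu$ of degree at most $D$.

The first two conditions define a compact set by linear matrix inequalities. The third is linear in $\Lambda$ and polynomial in $p$. The map $\varphi$ is an affine function of $\zeta_1,\dots,\zeta_r$. Let $u$ be the same affine function of $\Lambda(z_1),\dots,\Lambda(z_r)$.

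Evaluation at any point of the arc is a feasible $\Lambda$. By (3), every affine inequality valid on the image of the arc is valid for $u$. Thus $K_p$ is the convex hull of $\{\varphi(t,p):|t|\le\delta\}$. Rescaling $p\in[-\delta,\delta]^{d'-1}$ to the unit cube gives the required polynomial (P2). Merging the charts gives (1).

(b) Triangulate $S$. By Theorem 1 it is enough to treat a simplex with vertices $p_0,\dots,p_d$. Suppose first that $d\ge3$, and let $\bar p(y)$ be a polynomial map from $[0,1]^{d-3}$ onto $\operatorname{conv}(p_3,\dots,p_d)$. The tetrahedra $\operatorname{conv}(p_0,p_1,p_2,\bar p(y))$ cover the simplex.

Let $M(y)$ have columns $(1,p_0),(1,p_1),(1,p_2),(1,\bar p(y))$. Following Anstreicher and Burer (2010), take for $u$ the entries $(x,X)$ of

$$\begin{bmatrix}1&x^T\\x&X\end{bmatrix}=M(y)\,R\,M(y)^T,\qquad R\succeq0,\quad R_{ij}\ge0,\quad\sum_{i,j}R_{ij}=1.\tag{6}$$

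In order at most four, such a matrix $R$ is a convex combination of matrices $\mu\mu^T$ with $\mu$ in the standard simplex (Maxfield and Minc, 1962). Hence $K_y$ is the convex hull of the image of the tetrahedron under $v^{(2)}$. Adding redundant bounds on $u$ gives a polynomial (P2) satisfying (1). For $d<3$, use the vertices of the simplex itself in (6). Q.E.D.

### 2. Necessity

A *semialgebraic family* of reformulations (P2) is one in which $Y$ and $A$ also depend semialgebraically on an index $\theta$ in a semialgebraic set. A single reformulation is an example. So is the set of all problems (P3) with a given $k$ and given bounds on the order of $A$ and the number of variables.

**Theorem 3:** Let $v=v^{(m)}$, and consider a semialgebraic family of reformulations (P2), each with at most $k$ complicating variables, where $k\ge0$. In each of the following cases their errors are bounded below by a positive constant:

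(a) $m\ge6$ and $k<d-1$;

(b) $m\ge4$ and $k<d-2$;

(c) $m\ge2$, $S$ is a polytope, and $k<d-3$.

In particular, no exact reformulation exists in these cases.

A *Puiseux polynomial* is a finite real linear combination of functions $t^\alpha$, $\alpha\in\mathbb Q^r$, on the open positive orthant. For $c_0>0$ put

$$\Omega=\{a\in\mathbb R^d:\ 0<a_1<c_0,\quad 0<a_{i+1}<c_0a_i\ \text{ for }i<d\}.$$

**Lemma 2:** Let $m\ge2$ and $1\le r\le d-k$. Suppose that the errors in the family have infimum zero. Let $\ell=(\ell_1,\dots,\ell_d)$ be affine functions with $\ell(S)\supset\Omega$ for some $c_0>0$.

Then there is a finite-dimensional space $U$ of Puiseux polynomials in $r$ variables with the following property. Every real polynomial $h$ of degree at most $m$ that is nonnegative on $\mathbb R^r$ is a sum of squares of elements of $U$. If all $\ell_i$ are nonnegative on $S$, it is enough that $h$ be nonnegative on $\mathbb R^r_+$.

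*Proof:*

*Step 1: Three facts over the reals.* For a polynomial $f$ of degree at most $m$, let $\hat f$ be the affine function with $\hat f(v(x))=f(x)$. Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$. A reformulation with error at most $\varepsilon$, where $0<\varepsilon\le1$, has two properties.

(F1) On every $K_y$ we have $\hat f\ge\min_Sf-\varepsilon\|f\|$.

(F2) For each $x\in S$, some $K_y$ contains a point $u$ with $\|u-v(x)\|_\infty\le C\sqrt\varepsilon$. The constant $C$ depends only on $S$ and $m$.

The first follows from the definition of the error. By separation, it implies that every point of every $K_y$ is within $\varepsilon$ of $\operatorname{conv}v(S)$ in the maximum norm.

For the second, take $f(x')=|x'-x|^2$. Some feasible $u$ has $\hat f(u)=O(\varepsilon)$. It is within $\varepsilon$ of a convex combination $\sum\lambda_jv(x_j)$ with $x_j\in S$, and therefore $\sum\lambda_j|x_j-x|^2=O(\varepsilon)$. Since $v$ is Lipschitz on $S$, (F2) follows from the Cauchy–Schwarz inequality.

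We also need semidefinite duality in the following form.

(F3) If an affine function is nonnegative on a nonempty set $\{q:A(q)\succeq0\}$, then on that set it equals $b+\operatorname{tr}(BA(q))$ for some $b\ge0$ and $B\succeq0$.

To prove this, restrict $q$ to the affine hull of the set, and restrict $A$ to its range at a relative interior point. The restricted inequality is strictly feasible, so the usual duality theorem applies.

For fixed sizes these are first order statements. By the Tarski–Seidenberg principle they hold over every real closed field containing $\mathbb R$.

*Step 2: A point with independent orders of magnitude.* Let $\Gamma$ be the rational vector space with basis $\gamma_1,\dots,\gamma_{d+1}$. Order it so that $\gamma_1>0$ and each $\gamma_{i+1}$ exceeds all rational multiples of $\gamma_i$.

Let $E=\mathbb R((\Gamma))$ be the real closed field of Hahn series $\sum c_\gamma\omega^\gamma$ with well ordered support. The valuation of a nonzero series is its least exponent, and its sign is that of the corresponding coefficient. A series is *finite* if it has no negative exponent. Its *standard part* is then the coefficient of $\omega^0$.

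Put $a_i=\omega^{\gamma_i}$ for $i\le d$, and $\varepsilon=\omega^{\gamma_{d+1}}$. Then $a$ belongs to $\Omega$ over $E$, so $a=\ell(x)$ for some point $x$ of $S$ over $E$.

Let $F_0$ be the real closure of $\mathbb R(\varepsilon)$ in $E$. Since the errors have infimum zero, some index $\theta$ with coordinates in $F_0$ has error at most $\varepsilon$. Choose $y$ and $u$ over $E$ by (F2).

Let $F$ be the real closure of $F_0(y)$ in $E$. The point $y$ lies in a set of dimension at most $k$ defined over $F_0$. Hence $F$ has transcendence degree at most $k+1$ over $\mathbb R$.

Elements with rationally independent valuations are algebraically independent over $\mathbb R$. The value group $\Gamma_0$ of $F$ is therefore a subspace of $\Gamma$ of dimension at most $k+1$. It contains $\gamma_{d+1}$. Consequently, at least $d-k\ge r$ of $\gamma_1,\dots,\gamma_d$ are linearly independent modulo $\Gamma_0$. Select $r$ of them, with indices $i_1,\dots,i_r$, and write $\xi_j=a_{i_j}$.

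*Step 3: Symmetries of one subproblem.* There is an embedding $\iota:F\to\mathbb R((\Gamma_0))$ that fixes $\mathbb R$ and preserves order and valuation. This is the embedding theorem of Kaplansky (1942) for real closed fields with residue field $\mathbb R$.

In a polynomial $\sum b_\beta\xi^\beta$ with coefficients in $F$, the nonzero terms have distinct valuations. Its sign is therefore determined by one dominant term, and is unchanged when each $b_\beta$ is replaced by $\iota(b_\beta)$. By quantifier elimination, $(\theta,y,\varepsilon,\xi)$ and $(\iota\theta,\iota y,\iota\varepsilon,\xi)$ satisfy the same first order formulas over $\mathbb R$.

We may thus assume that $\theta,y,\varepsilon$ have coordinates in $\mathbb R((\Gamma_0))$, and that $\varepsilon$ has valuation $\gamma_{d+1}$. The error at $\theta$ is still at most $\varepsilon$. There are still $x\in S$, $u$, $w$ and a matrix $R$, all over $E$, with

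$$\ell_{i_j}(x)=\xi_j,\qquad\|u-v(x)\|_\infty\le C\sqrt\varepsilon,\qquad A(\theta,y;u,w)=RR^T.\tag{7}$$

Choose a rational linear map $\alpha:\Gamma\to\mathbb Q^r$ that vanishes on $\Gamma_0$ and sends $\gamma_{i_j}$ to the $j$th unit vector. For real $t$ with positive coordinates, define

$$\sigma_t\Big(\sum c_\gamma\omega^\gamma\Big)=\sum c_\gamma\,t^{\alpha(\gamma)}\omega^\gamma .$$

This is an order preserving automorphism of $E$. It fixes $\mathbb R$, $\theta$, $y$ and $\varepsilon$, and it sends $\xi_j$ to $t_j\xi_j$. Applying it to (7) gives

$$\ell_{i_j}(\sigma_tx)=t_j\xi_j,\qquad\|\sigma_tu-v(\sigma_tx)\|_\infty\le C\sqrt\varepsilon,$$

$$A(\theta,y;\sigma_tu,\sigma_tw)=\sigma_t(R)\,\sigma_t(R)^T.\tag{8}$$

Thus all the points $\sigma_tu$ belong to the same set $K_y$.

*Step 4: Sums of squares.* Let $\mathcal U$ be the $E$-linear span of the constant $1$ and the functions $t\mapsto\sigma_t(R_{ij})$. Let $U$ consist of the standard parts of those members of $\mathcal U$ whose values are all finite.

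Two well ordered sets contain only finitely many pairs with sum zero. So for $b,b'\in E$, the coefficient of $\omega^0$ in $b\,\sigma_t(b')$ is a Puiseux polynomial in $t$. Hence $U$ is a real vector space of Puiseux polynomials.

It is finite-dimensional. Indeed, take an $E$-linear dependence among finite-valued members of $\mathcal U$, and divide it by a coefficient of largest absolute value. Its standard part is a nontrivial real dependence. Thus $\dim_{\mathbb R}U\le\dim_E\mathcal U$.

Given $h$ as in the statement, put

$$f(x')=h\big(\ell_{i_1}(x')/\xi_1,\dots,\ell_{i_r}(x')/\xi_r\big).$$

This polynomial is nonnegative on $S$ over $E$, and $f(\sigma_tx)=h(t)$. Also $\|f\|$ is at most a real multiple of $\omega^{-m\gamma_d}$, so $\sqrt\varepsilon\,\|f\|$ is infinitesimal.

By (F1) and (F3), there are $b\ge0$ and $B\succeq0$ over $E$ such that, for every $t$,

$$\hat f(\sigma_tu)+\varepsilon\|f\|=b+\big\|B^{1/2}\sigma_t(R)\big\|_{\rm F}^2 ,$$

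where the norm on the right is the Frobenius norm. By (8), the left side is $h(t)$ plus an infinitesimal. The right side is a sum of squares of members of $\mathcal U$, so each of these members has finite values. Taking standard parts proves the lemma. Q.E.D.

*Proof of Theorem 3:*

Suppose that the errors have infimum zero.

(a), (b) Some projection of $S$ onto $d$ coordinates has an interior point. After translating that point to the origin, these coordinates give functions $\ell$ as in Lemma 2. In case (a) take $r=2$ and the polynomial of Motzkin (1967),

$$M(s)=1+s_1^4s_2^2+s_1^2s_2^4-3s_1^2s_2^2.$$

In case (b) take $r=3$ and the polynomial of Choi and Lam (1977),

$$M(s)=1+s_1^2s_2^2+s_2^2s_3^2+s_3^2s_1^2-4s_1s_2s_3 .$$

Each is nonnegative and is not a sum of squares of polynomials. By Lemma 2, $M((t-\mathbf 1)/\eta)$ is a sum of squares in the same space $U$ for every $\eta>0$.

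The members of $U$ are analytic at $\mathbf 1=(1,\dots,1)$. Filtering $U$ by order of vanishing gives a basis $g_1,\dots,g_q$ whose lowest homogeneous Taylor terms $p_1,\dots,p_q$ are linearly independent. Put

$$g_j^\eta(s)=\eta^{-\deg p_j}g_j(\mathbf 1+\eta s).$$

As $\eta\to0$, these functions converge to $p_j$ uniformly on the unit ball. On that ball, $M=(g^\eta)^TG_\eta\,g^\eta$ with $G_\eta\succeq0$.

The matrix $\int pp^T$, integrated over the ball, is positive definite. Integrating the last identity therefore shows that $G_\eta$ stays bounded. Along a subsequence we obtain $M=p^TGp$ with $G\succeq0$, a contradiction.

(c) Choose faces $F_0\subset F_1\subset\dots\subset F_d=S$ with $\dim F_i=i$. Let $\ell_i$ be an affine function that is nonnegative on $S$ and vanishes there exactly on $F_{i-1}$. Let $p_0$ be the vertex $F_0$, and choose $p_i\in F_i\setminus F_{i-1}$. For $x=p_0+\sum_j\mu_j(p_j-p_0)$ we have

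$$\ell_i(x)=\sum_{j\ge i}\mu_j\,\ell_i(p_j),\qquad \ell_i(p_i)>0 .$$

For $a\in\Omega$, back substitution solves $\ell(x)=a$ with $\mu_i=a_i(1+O(c_0))/\ell_i(p_i)$. If $c_0$ is small, these numbers are positive and have sum at most one. Hence $\ell(S)\supset\Omega$.

Apply Lemma 2 with $r=4$ to $h(t)=H(1,t_1,\dots,t_4)$, where

$$H(t_0,\dots,t_4)=\Big(\sum_it_i\Big)^2-4\sum_it_it_{i+1}$$

and indices are taken modulo five. This is the Horn form, which is nonnegative on the orthant (Hall and Newman, 1963). We obtain $h=\sum_jg_j^2$ with Puiseux polynomials $g_j$. That this is impossible is due to Bodirsky *et al.* (2022); we include a short proof.

The exponents of each $g_j$ lie in half the Newton polytope of $h$. Let $q$ be a common denominator of these exponents. Homogenizing and substituting $t_i=s_i^q$ gives

$$H(s_0^q,\dots,s_4^q)=\sum_jg_j(s)^2,$$

where the $g_j$ are now ordinary forms of degree $q$. Set $s_{i+2}=s_{i+3}=0$. The left side becomes

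$$(s_{i-1}^q-s_i^q+s_{i+1}^q)^2.$$

The form inside the square is irreducible and changes sign. It therefore divides every form that vanishes on its real zeros. By degree, the restriction of each $g_j$ is a scalar multiple of it.

Let $c_{ji}$ be the coefficient of $s_i^q$ in $g_j$. We have shown that $c_{j,i+1}=-c_{ji}$ for every $i$ modulo five. Since five is odd, all $c_{ji}$ vanish. But the coefficient of $s_i^{2q}$ gives $\sum_jc_{ji}^2=1$, a contradiction. Q.E.D.

Theorems 2 and 3 together establish both rows of the table in Section I.

*Remark 1:* The results measure the failure of the Helton–Nie conjecture. For every $k$, there is a compact convex semialgebraic set that is not the closed convex hull of any $k$-parameter semialgebraic family of projected SDP feasible sets. An example is the set of completely positive matrices of order $k+5$ whose entries sum to one. In the other direction, Theorem 2(a) applied to the boundary shows that $n-2$ parameters suffice for every compact convex semialgebraic set in $\mathbb R^n$, $n\ge2$.

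*Remark 2:* The intermediate degrees are not settled. For $m=4,5$ and $d\ge2$, the least number is $d-2$ or $d-1$. For cubics over a polytope with $d\ge3$, it lies between $d-3$ and $d-1$.

## IV. EXAMPLES

### 1. Standard Quadratic Programming

Consider the minimization of $x^TQx$ over the standard simplex in $\mathbb R^5$, with $Q$ arbitrary. Let $M(y)$ have columns $e_1,e_2,e_3$ and $ye_4+(1-y)e_5$. The problem is equivalent to

$$\min\ \operatorname{tr}\big(Q\,M(y)RM(y)^T\big)$$

over $0\le y\le1$ and matrices $R$ of order four as in (6).

The only nonlinear terms are $yR_{14},\dots,yR_{44}$ and $y^2R_{44}$. Five applications of (2) remove them. The result has one matrix inequality of order four, ten of order two, linear constraints, and the single reverse convex constraint $\tau\le y^2$.

For the simplex in $\mathbb R^n$, $n\ge4$, exactly $n-4$ complicating variables are needed. For the box $[0,1]^n$, $n\ge3$, exactly $n-3$ are needed.

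### 2. Indefinite Quadratic Programming

The second example of Manousiouthakis and Sourlas (1992) minimizes $\Phi_1(x)+\Phi_2(z)$ over a polytope, with $x,z\in\mathbb R^{10}$ and $\Phi_2$ a convex quadratic. Their reverse convex constraint contains ten squares. Keep $\Phi_2$ and the polytope fixed, and let $\Phi_1$ be an arbitrary quadratic. The least number of complicating variables is then seven.

To see this, let $S$ be the projection of the polytope onto $x$. It has dimension ten. The minimum $\psi(x)$ of $\Phi_2$ over the feasible $z$ is quadratic on each of finitely many polytopes covering $S$ (Rockafellar and Wets, 1998, Chapter 11). Triangulate these polytopes. On each simplex, $\psi$ is an affine function of $v^{(2)}$. The proof of Theorem 2(b) therefore gives a reformulation with seven complicating variables and cost $\hat\Phi_1(u)+u_0$.

Conversely, suppose that a reformulation with such a cost has value $\min_S(\Phi_1+\psi)$ for every quadratic $\Phi_1$. Taking $\Phi_1=0$ shows that $u_0$ is bounded below. Taking $\Phi_1=Tf$ and letting $T\to\infty$ then shows that $\inf\hat f(u)=\min_Sf$ for every quadratic $f$. Theorem 3(c) excludes six or fewer complicating variables.

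### 3. Reactor Sequence Design

Consider $d$ stirred reactors in series, with first order reactions $A\to B\to C$. Write the residence times as $z_i^2$, and impose the capital cost constraint $z_i\ge0$, $\sum z_i\le b$, with $b>0$. The case $d=2$ is the third example of Manousiouthakis and Sourlas (1992).

The material balances determine all concentrations as rational functions of $z$ with positive denominators. The feasible set is therefore compact and has dimension $d$, however many variables appear in the model.

By Theorem 2(a), $d-1$ complicating variables suffice for any finite-dimensional family of rational objectives without poles on this set. For two reactors, one variable suffices. By Theorem 3(a), no smaller number serves all objectives of degree six.

## V. CONCLUSIONS

We have studied reformulations whose subproblems are semidefinite programs and whose constraints do not depend on the objective. In this class, a compact semialgebraic feasible set of dimension $d\ge1$ requires exactly $d-1$ complicating variables for the polynomial objectives of degree at most $m$, whenever $m\ge6$. A polytope of dimension $d\ge3$ requires exactly $d-3$ for quadratic objectives.

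One separable reverse convex constraint attains both values. Allowing arbitrary semialgebraic nonconvexity in the complicating variables does not lower them.

The construction with $d-1$ variables uses resolution of singularities, and we have not bounded its size. Determining that size, and settling the objectives of degrees three to five, remain open.
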